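# A proof complexity trichotomy for two-variable logic with ultimately periodic counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the length of proofs that a fixed sentence of two-variable logic with ultimately periodic counting has no model of size $n$. The sentence is taken in Scott normal form and translated into a CNF with sequential counters. We show that on each residue class modulo the period of its quantifiers, exactly one of three things happens for large $n$. Either resolution has polynomial-size refutations, or resolution needs size $2^{\Theta(n)}$ while bounded-depth Frege has quasi-polynomial refutations, or neither system has refutations smaller than $2^{n^{\Omega(1)}}$. It is decidable which case holds. For two-variable logic with ordinary counting, the cases are characterized by the existence of infinite models and of paradoxical decompositions in them. We also show that Frege systems of unrestricted depth refute all sizes outside the spectrum in polynomial size.

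## 1 Introduction

Two-variable logic remains decidable when it is given a considerable ability to count. The logic $\mathrm C^2$ compares the number of witnesses of a formula with a constant. The logic $\mathrm{FO}^2_{\mathrm{Pres}}$ of Benedikt, Kostylev and Tan [BKT] tests whether this number lies in an ultimately periodic set. The *spectrum* of a sentence, that is, the set of sizes of its finite models, is ultimately periodic in both logics [KT, BKT].

These results determine which sizes a sentence excludes. We ask what kind of argument is needed to exclude them. Several basic principles of combinatorics assert that a two-variable sentence has no model of a given size. Examples are the pigeonhole principle and its weak versions, the modular counting principles, and the handshake lemma. Each has received its own analysis in proof complexity. The question also arises in finite model finding, where a sentence is grounded over $n$ elements and passed to a resolution-based SAT solver.

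For tree-like resolution there is a general answer. Riis [Ri1] showed that a first-order sentence without finite models has polynomial-size refutations if it has no infinite model, and needs exponential size otherwise. His criterion fails for general resolution. The three-variable sentence describing a strict order without a minimal element has infinite models, and yet it has short refutations [St]. For bounded-depth Frege systems we know of no comparable theorem.

In this paper we classify all $\mathrm{FO}^2_{\mathrm{Pres}}$ sentences for both systems. We fix a sentence in Scott normal form, encode its quantifiers by sequential counters, and let $n$ grow within a residue class modulo their common period. There are exactly three possibilities for the size of the smallest refutation, when one exists.

| Case | Resolution | Bounded-depth Frege | Frege |
|---|---|---|---|
| (I) | $n^{O(1)}$ | $n^{O(1)}$ | $n^{O(1)}$ |
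| (II) | $2^{\Theta(n)}$ | $2^{(\log n)^{O(1)}}$ | $n^{O(1)}$ |
| (III) | $2^{\Theta(n)}$ | $2^{n^{\Omega(1)}}$ | $n^{O(1)}$ |

The case can be computed from the sentence and the residue. A $\mathrm C^2$ sentence is in case (I) exactly when it has no infinite model, so for this logic Riis's criterion extends to general resolution. It is in case (III) exactly when it has an infinite linearly ordered model in which no nonempty definable set can be definably doubled. In particular, if a $\mathrm C^2$ sentence has an infinite spectrum, then every large gap in that spectrum is exponentially hard for bounded-depth Frege.

The proof relaxes the biregular graph method of [KT, BKT]. That method builds a model when the two ends of each edge color ask for the same number of edges. We show that resolution only detects whether both ends use the color, while bounded-depth Frege detects whether the two demands agree asymptotically.

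**Organization.** Section 2 fixes the encoding and lists the results we use. Section 3 states the main theorems and reduces the classification to three propositions, which are proved in Sections 4–6. Section 7 treats Frege systems. Section 8 discusses related work, and Section 9 concludes.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Constants in asymptotic notation may depend on the sentence.

**The logic.** The formula $\exists^S y\,\psi$ says that the number of $y$ satisfying $\psi$ belongs to the ultimately periodic set $S\subseteq\mathbb N\cup\{\infty\}$. By [BKT], every $\mathrm{FO}^2_{\mathrm{Pres}}$ sentence can be effectively converted, without changing its spectrum, to the *normal form*
$$\phi=\forall x\forall y\,\alpha(x,y)\ \wedge\ \bigwedge_{i=1}^k\forall x\,\exists^{S_i}y\,\big(\beta_i(x,y)\wedge x\ne y\big).$$
Here $\alpha$ is quantifier-free, the $\beta_i$ are atoms, and all predicates are unary or binary.

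We fix such a $\phi$, together with a threshold $T\ge1$ and a *period* $p\ge1$ such that $a\in S_i\Leftrightarrow a+p\in S_i$ for all $a\ge T$ and all $i$. We call $\phi$ a $\mathrm C^2$ sentence if each $S_i$ is a finite subset of $\mathbb N$ or the complement of one. In that case we take $p=1$.

Let $K=T+p$. Put $\langle a\rangle=a$ for $a<T$. For $a\ge T$, let $\langle a\rangle$ be the number in $[T,K)$ congruent to $a$ modulo $p$. Then $\langle a\rangle\le a$ and $\langle\langle a\rangle+b\rangle=\langle a+b\rangle$. We apply $\langle\cdot\rangle$ to vectors coordinatewise.

**The encoding.** We use sequential counters, as in [Si]. The CNF $F_n$ has a variable for each ground atom over $[n]$. It also has variables $Q^i_{u,j,a}$ for $i\in[k]$, $u\in[n]$, $0\le j\le n$ and $0\le a<K$, read as "counter $i$ of $u$ is in state $a$ at position $j$". Its clauses express the following.

1. $\alpha(u,v)$ holds, for all $u,v\in[n]$.
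2. Each counter has exactly one state at each position, and has state $0$ at position $0$.
3. If counter $i$ of $u$ has state $a$ at $j-1$, then its state at $j$ is $\langle a+1\rangle$ when $j\ne u$ and $\beta_i(u,j)$ holds, and is $a$ otherwise.
4. The state of counter $i$ of $u$ at position $n$ belongs to $S_i$.

Thus $F_n$ has $O(n^2)$ clauses of bounded width. It is satisfiable exactly when $n$ is in the spectrum of $\phi$.

**Proof systems.** Resolution means general, DAG-like resolution. The width of a refutation is the largest number of literals in one of its clauses. Depth-$\Delta$ Frege is a Frege system restricted to formulas of depth $\Delta$ with unbounded fan-in. See [Kr3] for background. We use the following known results.

**Fact 2.1.** Let $F$ be a CNF of width $w_0$ in $N$ variables.

(a) [AD] Suppose $w\ge w_0$ and $F$ has no resolution refutation of width $w$. Then there is a nonempty family of partial assignments, closed under restriction, none of which falsifies a clause. Every member with fewer than $w$ variables extends, within the family, to any further variable.

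(b) [BW] If $F$ has a resolution refutation of size $\Sigma$, it has one of width $w_0+O(\sqrt{N\log\Sigma})$.

Let $\mathrm{PHP}_m$ be the usual CNF saying that every row and every column of an $(m+1)\times m$ matrix of variables contains exactly one true entry.

**Fact 2.2** ([PBI, KPW]; see [Kr3, Ch. 15]). For every $\Delta$ there is $\varepsilon>0$ such that, for large $m$, depth-$\Delta$ Frege refutations of $\mathrm{PHP}_m$ have size at least $2^{m^\varepsilon}$.

**Bounded arithmetic.** Let $\mathsf T_2(\bar R)$ be Buss's theory with induction for all bounded formulas, in a language with additional relation symbols $\bar R$. Let $\mathsf{VTC}^0$ be the two-sorted theory of [CN]. It defines the cardinalities of bounded sets, and has induction for formulas with bounded number quantifiers that mention these cardinalities. Its number sort satisfies Presburger arithmetic.

**Fact 2.3.**

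(a) [PWW] $\mathsf T_2(\bar R)$ proves that no bounded formula defines an injection of $[2a]$ into $[a]$ for $a\ge1$.

(b) [PW], [Kr1, §9.1] If $\theta$ is bounded and $\mathsf T_2(\bar R)\vdash\forall n\,\theta(n)$, then the propositional translations of $\theta(n)$ have bounded-depth Frege proofs of size $2^{(\log n)^{O(1)}}$.

(c) [CN] If $\theta$ has only bounded number quantifiers and $\mathsf{VTC}^0$ proves its universal closure, then its translations have polynomial-size Frege proofs.

**Orientations.** We also need a theorem of Thomassen.

**Fact 2.4** ([Th]). For every $p$ there is $\kappa$ with the following property. If $(V,E)$ is a $\kappa$-edge-connected finite graph and $o:V\to\mathbb Z_p$ has sum $|E|$ modulo $p$, then some orientation gives each $v$ out-degree $o(v)$ modulo $p$.

## 3 From graph templates to the classification of refutations

### 3.1 The main results

**Theorem 3.1.** Let $\phi$ be in normal form with period $p$, and let $r$ be a residue modulo $p$. Exactly one of the following describes the formulas $F_n$ for all sufficiently large $n\equiv r\pmod p$.

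- **(I)** They have resolution refutations of bounded width, and hence of polynomial size.
- **(II)** Their smallest resolution refutations have size $2^{\Theta(n)}$, and they have bounded-depth Frege refutations of size $2^{(\log n)^{O(1)}}$.
- **(III)** Every resolution refutation has size $2^{\Omega(n)}$. For every $\Delta$ there is $\varepsilon>0$ such that every depth-$\Delta$ Frege refutation has size at least $2^{n^\varepsilon}$.

It is decidable, given $\phi$ and $r$, which case holds.

In case (III) some of the $F_n$ may be satisfiable, in which case they have no refutation at all. Cases (I) and (II) exclude all large sizes in the class. This gives the following consequence.

**Corollary 3.2.** If $\phi$ has arbitrarily large finite models of size congruent to $r$ modulo $p$, then (III) holds for $r$.

Call a structure *paradoxical* if there are a nonempty set $X$ of tuples and two injections $X\to X$ with disjoint images, all first-order definable with parameters.

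**Theorem 3.3.** Let $\phi$ be a $\mathrm C^2$ sentence in normal form. Then (I) holds if and only if $\phi$ has no infinite model. Case (III) holds if and only if some infinite model of $\phi$, expanded by some linear order, is not paradoxical.

**Theorem 3.4.** For every $\phi$ in normal form, the unsatisfiable formulas $F_n$ have Frege refutations of size $n^{O(1)}$.

### 3.2 Labelled graphs, pseudo-models and templates

A *type* $\pi$ consists of an atomic 1-type satisfying $\alpha(x,x)$ and of final states $a_i(\pi)\in S_i\cap[0,K)$ for $i\in[k]$.

A *label* $\ell$ consists of a source type for $x$, a target type for $y$, and truth values for the atoms involving both variables, such that $x\ne y$, $\alpha(x,y)$ and $\alpha(y,x)$ hold. Exchanging the variables gives the reversed label $\bar\ell$. Counter $i$ *counts* $\ell$ if $\ell$ makes $\beta_i(x,y)$ true. Let $L$ be the set of labels, and let $\mathbf 1_\ell\in\mathbb N^L$ be the unit vector of $\ell$.

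A vector $d\in\mathbb N^L$ *fits* $\pi$ if it is supported on labels with source $\pi$ and
$$\Big\langle\sum_{i\text{ counts }\ell}d(\ell)\Big\rangle=a_i(\pi)\qquad\text{for each }i\in[k],$$
where the sum is over $\ell$.

A label with source $\pi$ is *free* if $a_i(\pi)\ge T$ for every $i$ that counts it. Otherwise it is *tight*. A label $\ell$ is *silent* if both $\ell$ and $\bar\ell$ are free. Three observations follow from the definitions.

- If $e+d$ fits $\pi$, so does $e+\langle d\rangle$.
- If $d$ fits $\pi$ and $\ell$ is free with source $\pi$, then $d+p\mathbf 1_\ell$ fits $\pi$.
- If $d$ fits $\pi$ and $\ell$ is tight, then $d(\ell)<T$.

A *labelled graph* gives each vertex $v$ a type $\tau(v)$. It gives each pair $u\ne v$ a label $\lambda(u,v)$ from $\tau(u)$ to $\tau(v)$, with $\lambda(v,u)=\overline{\lambda(u,v)}$. If $\lambda(u,v)=\ell$, then $v$ is an *$\ell$-neighbor* of $u$. The *degree vector* of $u$ counts its $\ell$-neighbors for each $\ell$. Finite models of $\phi$ correspond to finite labelled graphs in which the degree vector of every vertex fits its type.

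From now on we fix the residue $r$.

**Definition 3.5.** A *pseudo-model* is an infinite labelled graph with the following property. For every finite vertex set $Z$ there are vertices $w_1,\dots,w_m\notin Z$, not necessarily distinct, such that $|Z|+m\equiv r\pmod p$ and, for every $u\in Z$,
$$\sum_{z\in Z\setminus\{u\}}\mathbf 1_{\lambda(u,z)}+\sum_{j=1}^m\mathbf 1_{\lambda(u,w_j)}\quad\text{fits }\tau(u).$$

The next notion is finite. It specifies the edges at a core, and for the remaining vertices only how many edges of each label they request.

**Definition 3.6.** A *template* consists of:

- disjoint finite sets $C$ and $D$ with $|C|+|D|\equiv r\pmod p$, and a nonempty set $I\subseteq D$ of *repeatable* vertices;
- types for all vertices, and labels, as in a labelled graph, for all pairs meeting $C$;
- a vector $d_v\in\mathbb N^L$ for each $v\in D$.

Put $e_v=\sum_{c\in C}\mathbf 1_{\lambda(v,c)}$, and say that $v$ *uses* $\ell$ if $d_v(\ell)>0$. We require the following.

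- **(T1)** The degree vector of each $c\in C$ fits $\tau(c)$, and $\lambda(c,v)$ is free for all $v\in I$.
- **(T2)** For $v\in D$, the vector $e_v+d_v$ fits $\tau(v)$. For each type $\pi$, the sum of $d_v(\ell)$ over labels with target $\pi$ is congruent modulo $p$ to the number of vertices of type $\pi$ in $D\setminus\{v\}$.
- **(T3)** $\tau(D)=\tau(I)$, and for all $\pi,\pi'\in\tau(I)$ there is a silent label from $\pi$ to $\pi'$.
- **(T4)** If a vertex of $D$ uses $\ell$, then each of $\ell$ and $\bar\ell$ is used by a vertex of $I$.

The template is *balanced* if there are positive integers $y_v,h_v$ for $v\in I$ such that the polynomials
$$W_\ell(s)=\sum_{v\in I}d_v(\ell)\,y_v\,s^{h_v}$$
satisfy $\lim_{s\to\infty}W_{\bar\ell}(s)/W_\ell(s)\le1$ for every tight label $\ell$ that is used.

The exponents $h_v$ allow parts of a structure to grow at different rates. For example, an injection of $X\uplus Y$ into $X$ is asymptotically consistent with counting when $Y$ is large but negligible compared with $X$.

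The technical work is contained in three propositions.

**Proposition 3.7.** If there is a template, the resolution lower bound in (III) holds. If there is a balanced template, all of (III) holds.

**Proposition 3.8.** If there is a pseudo-model, there is a template. If some pseudo-model expanded by a linear order is not paradoxical, there is a balanced template.

**Proposition 3.9.** There are recursively enumerable properties $P_1$ and $P_2$ of $(\phi,r)$ such that:

(a) If $P_1$ holds, then (I) holds. If it fails, there is a pseudo-model.

(b) If $P_2$ holds, then the bounded-depth upper bound in (II) holds. If it fails, some pseudo-model expanded by a linear order is not paradoxical.

### 3.3 Deriving the classification

*Proof of Theorem 3.1.* The cases are mutually exclusive. The propositions give two cycles of implications:
$$\neg P_1\Rightarrow\text{pseudo-model}\Rightarrow\text{template}\Rightarrow\neg(\mathrm I)\Rightarrow\neg P_1,$$
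$$\neg P_2\Rightarrow\text{non-paradoxical ordered pseudo-model}\Rightarrow\text{balanced template}\Rightarrow(\mathrm{III})\Rightarrow\neg P_2.$$
So the conditions in each cycle are equivalent. The existence of a template, or of a balanced one, is recursively enumerable. Hence (I) and (III) are decidable.

If neither holds, there is a template and $P_2$ holds. To obtain (II), it remains to show that an unsatisfiable $F_n$ always has a resolution refutation of size $2^{O(n)}$. For $t\in[2n]$, form a bag containing all atoms on a single element, all atoms on pairs $u,v$ with $u+v=t$, and all $Q^i_{u,j,a}$ with $u+j\in\{t-1,t\}$. Each bag has size $O(n)$, each clause lies within a bag, and each variable occupies consecutive bags. Eliminating variables by resolution in the order of their last bag gives the bound. ∎

*Proof of Theorem 3.3.* By the two cycles, it suffices to identify pseudo-models with infinite models.

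In an infinite model, let $n_i(u)$ be the number of $v\ne u$ satisfying $\beta_i(u,v)$, and give $u$ the final states $\min(n_i(u),T)$. These are definable. Given $Z$, choose distinct $w_j$ so that $Z\cup\{w_1,\dots,w_m\}$ contains at least $\min(n_i(u),T)$ witnesses for each $u\in Z$ and each $i$. This verifies Definition 3.5.

Conversely, in a pseudo-model let $Z$ consist of $u$ and $\min(n_i(u),T)$ of its witnesses. Definition 3.5 gives $a_i(\tau(u))=\min(n_i(u),T)$, and so $n_i(u)\in S_i$. ∎

**Example 3.10.** Let $\phi$ describe tournaments with all in-degrees and out-degrees even, so that $p=2$. Every fitting vector has even sum. By (T2) there is no template for $r=0$, and even sizes fall under (I). Regular tournaments give models for $n\equiv1\pmod4$. For $n\equiv3\pmod4$ there is no model, because the number of arcs is odd. By Corollary 3.2, these sizes are exponentially hard for bounded-depth Frege.

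Now let $\phi$ say that every element has exactly two successors and at most one predecessor. The infinite binary tree is a model. Every ordered model is paradoxical, through the maps to the smaller and the larger successor. This sentence falls under (II).

## 4 Proof of Proposition 3.7: from templates to lower bounds

### 4.1 A special case

Suppose $\phi$ describes a perfect matching and $n$ is odd. Split $[n]$ into sets $X,Y$ with $|X|=|Y|+1$, and start from the empty graph. Adding the edges of a bijection between $X$ and $Y$ would produce a model. A refutation of $F_n$ therefore refutes the existence of this bijection.

We show that every template gives such a reduction, with boundedly many bijections. For resolution it suffices that the two sides of each have comparable sizes. For bounded-depth Frege we need nearly equal sizes, and balance provides them.

### 4.2 Expanding a template

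A *link* in a labelled graph is a triple $(X,Y,\ell)$. Its *sides* $X$ and $Y$ are disjoint sets of vertices having the source and target type of $\ell$, respectively. To *apply* a partial matching between $X$ and $Y$ is to relabel each matched pair $(u,v)\in X\times Y$ by $\ell$, and $(v,u)$ by $\bar\ell$.

**Lemma 4.1.** Suppose there is a template. For every large $n\equiv r\pmod p$ there is a labelled graph on $[n]$ with $O(1)$ links such that:

- **(L1)** Any two vertices lie on opposite sides of at most one link.
- **(L2)** After a partial matching is applied in each link, every vertex that is matched in all its links has a degree vector fitting its type.

In addition, we can arrange that (a) all sides have size $\Theta(n)$. If the template is balanced, we can instead arrange that (b) every link has $|X|=(1+O(1/s))|Y|$, for some $s=n^{\Omega(1)}$.

*Proof.* For (a), take all $y_v=h_v=1$. For (b), take numbers witnessing balance. Let $H=\max_v h_v$.

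*Step 1: preparation.* Adding $p$ copies of a repeatable vertex to $D\setminus I$ preserves all hypotheses. We may therefore assume $|C|+|D|\equiv n\pmod{2p}$.

Fix silent labels $\delta(\pi,\pi')$ for $\pi,\pi'\in\tau(I)$, with $\delta(\pi',\pi)=\overline{\delta(\pi,\pi')}$ when $\pi\ne\pi'$. Write $\delta_\pi=\delta(\pi,\pi)$, and call $\pi$ *oriented* if $\delta_\pi\ne\bar\delta_\pi$. For each $v\in I$ of oriented type $\pi$, add $p$ to $d_v(\delta_\pi)$ and to $d_v(\bar\delta_\pi)$. Both labels are free, so this also preserves all hypotheses.

For each oriented $\pi$, fix a tournament on the vertices of $D$ of type $\pi$. For such a vertex $u$, choose $o_u\in[0,p)$ with
$$o_u\equiv\operatorname{outdeg}(u)-\sum_{\ell:\pi\to\pi}d_u(\ell)\pmod p.$$

*Step 2: an incidence graph.* Define a bipartite multigraph $\Gamma_0$. On one side it has a *link node* for each used label. On the other it has *vertex nodes*, namely $y_v$ left copies and $y_v$ right copies of each $v\in I$. Join a left copy of $v$ to link node $\ell$ by $d_v(\ell)$ edges marked *left*. Join a right copy to it by $d_v(\bar\ell)$ edges marked *right*. By (T4), the used labels are closed under reversal, and every link node has edges of both marks.

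Every finite multigraph has finite covers of arbitrarily large girth, since free groups are residually finite. Let $\Gamma_1$ be a finite cover of $\Gamma_0$ of girth greater than four, with labels and marks lifted.

Form $\Gamma$ from a sufficiently large constant number of disjoint copies of $\Gamma_1$, and add each $u\in D$ as a further vertex node. For each $\ell$, give $u$ exactly $d_u(\ell)$ left edges to link nodes labelled $\ell$. If $u$ has oriented type $\pi$, also give it $o_u$ *extra* left edges to link nodes labelled $\bar\delta_\pi$. Every edge added in this way goes to its own copy of $\Gamma_1$. Thus $\Gamma$ has no parallel edges, two vertex nodes share at most one link node, and two members of $D$ share none.

*Step 3: vertices and links.* In each copy of $\Gamma_1$, replace every node lying over a copy of $v\in I$ by a *block* of $2ps^{h_v}$ copies of $v$. Choose $s$ maximal so that the blocks, $C$ and $D$ together have at most $n$ vertices. Then $s=\Theta(n^{1/H})$. The number of missing vertices is a multiple of $2p$ and is $O(s^{H-1})$. Add them to one block with $h_v=H$.

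Each link node defines a link $(X,Y,\ell)$. The side $X$ collects the blocks and members of $D$ joined to it by left edges, and $Y$ collects those joined by right edges. Property (L1) follows from Step 2, and
$$|X|=2pW_\ell(s)\big(1+O(1/s)\big),\qquad |Y|=2pW_{\bar\ell}(s)\big(1+O(1/s)\big).\tag{1}$$
When all $h_v=1$, this gives (a).

*Step 4: labels.* Pairs meeting $C$ inherit their labels from the template. Any other pair, of types $\pi$ and $\pi'$, receives $\delta(\pi,\pi')$, unless $\pi=\pi'$ is oriented. In that case we orient the pair and put $\delta_\pi$ along the arc, as follows.

All arcs between two distinct vertex nodes point in the same direction. They point from left to right if the nodes are on opposite sides of a link. They follow the tournament of Step 1 if both nodes are in $D$. Otherwise the direction is arbitrary.

For a block $B$ of oriented type $\pi$, let $o_B$ be the number of arcs from any one vertex of $B$ to vertices outside $B$, minus the number of links from $\pi$ to $\pi$ having $B$ on the left. Orient the pairs inside $B$ so that all internal out-degrees are $-o_B$ modulo $p$. Fact 2.4 allows this, because $B$ is large and $p$ divides both $|B|$ and $\binom{|B|}2$.

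We verify (L2). The degree vector of $c\in C$ differs from its vector in the template by multiples of $p$ on free labels, so it fits.

Now let $u$ be a vertex $v\in D$ or a copy of it, of type $\pi$, matched in all its links. Its degree vector is $e_v+d_v+g$. Here $g$ counts the pairs from $u$ to vertices outside $C$ that were not relabelled, together with the pairs arising from extra edges at $u$. Thus $g$ is supported on the chosen silent labels.

By (T2), and since block sizes are multiples of $p$, the total of $g$ towards each type is divisible by $p$. If $\pi$ is oriented, $g(\delta_\pi)$ is the original number of arcs leaving $u$, minus the number of links from $\pi$ to $\pi$ having $u$ on the left. This is divisible by $p$, by the choice of $o_u$ or of the orientation inside the block. Hence so is $g(\bar\delta_\pi)$. All entries of $g$ are therefore multiples of $p$, and $e_v+d_v+g$ fits $\pi$.

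*Step 5: equalizing the sides for (b).* Consider a link with $|Y|\ge|X|$. The other case is symmetric, using $\bar\ell$. If $\ell$ is tight, (b) follows from balance and (1).

If $\ell$ is free, choose $u\in X$ and $Y_0\subseteq Y$ of size $p\lfloor(|Y|-|X|)/p\rfloor$. Permanently relabel the pairs in $\{u\}\times Y_0$ by $\ell$, and remove $Y_0$ from the link. Each vertex of $Y_0$ receives exactly what a matching would have given it. At $u$, a multiple of $p$ moves from one entry of $g$ to the free label $\ell$. So (L2) is preserved. The sides now differ in size by less than $p$, and $|X|\ge s$. This gives (b). ∎

If there are no links, (L2) says that $F_n$ is satisfiable and there is nothing to prove. We assume below that links exist.

### 4.3 The lower bound for bounded-depth Frege

Take the links of Lemma 4.1(b). Choose $m=\Omega(s)$ so that $tm\le\min(|X|,|Y|)$ in every link, where $t=\big||X|-|Y|\big|$.

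In each link, select $t$ disjoint pairs of sets, with $m+1$ vertices on the larger side and $m$ on the smaller. Match the remaining vertices by a fixed bijection. On every selected pair of sets, let the variables of one and the same formula $\mathrm{PHP}_m$ say which vertices are matched. Each vertex $u$ is then associated with $O(1)$ rows or columns of the matrix, which we call its *lines*.

We substitute formulas for the variables of $F_n$. By (L1), the label of a pair depends on at most one matrix variable, so each atom becomes a constant or a literal. A *choice for $u$* selects one variable from each of its lines. It determines a partner for $u$ in each of its links, and hence all counter states of $u$. Replace $Q^i_{u,j,a}$ by the disjunction, over the choices producing that state, of the conjunction of the chosen variables.

Every substituted clause has a polynomial-size, constant-depth derivation from $\mathrm{PHP}_m$. A clause for $\alpha(u,v)$ depends on at most one variable and is true for both its values. Any other clause concerns a single vertex $u$. Use the at-least-one axioms to split into the $m^{O(1)}$ choices for $u$. If two distinct chosen variables share a row or column, an at-most-one axiom closes the case. Otherwise those axioms make all other variables in the lines of $u$ false. The clause then evaluates to true, by the definition of the counters and by (L2).

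A depth-$\Delta$ refutation of $F_n$ of size $\Sigma$ thus gives a refutation of $\mathrm{PHP}_m$ of depth $\Delta+O(1)$ and size $\Sigma n^{O(1)}$. Since $m=n^{\Omega(1)}$, Fact 2.2 gives the required bound.

### 4.4 The lower bound for resolution

We restrict the matchings to expanders and apply the width method of [BW]. A *unique neighbor* of a vertex set $P$ is a vertex adjacent to exactly one member of $P$.

**Lemma 4.2.** For every positive integer $c$ there is $\gamma>0$ with the following property. If $N=\max(|X|,|Y|)\le c\min(|X|,|Y|)$, there is a bipartite graph on $X,Y$ of maximum degree at most $6c$ in which every subset $P$ of either side with $|P|\le\gamma N$ has at least $2|P|$ unique neighbors.

*Proof.* Fix surjections $f:[N]\to X$ and $f':[N]\to Y$ with fibres of size at most $c$. For each of six independent random permutations $\sigma$ of $[N]$, join $f(j)$ to $f'(\sigma(j))$ for all $j$.

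A set $P$ of size $t\le N/(2c)$ on one side has between $6t$ and $6ct$ edges, counted with multiplicity. Expose them one at a time. Each hits a previously hit vertex with conditional probability at most $12c^2t/N$. If this happens fewer than $2t$ times, $P$ has at least $2t$ unique neighbors. So the probability that some set of size $t$ on this side fails is at most
$$(eN/t)^t\,2^{6ct}\,(12c^2t/N)^{2t}=(c't/N)^t,$$
where $c'$ depends only on $c$. For $\gamma=1/(4c')$, the sum over $1\le t\le\gamma N$ and both sides is at most $2/3$. ∎

Take the links of Lemma 4.1(a), put such a graph on each, and let $G$ be their disjoint union. We call the vertices of $G$ *ports*. Each $u\in[n]$ has one port for each of its links. For some constant $\gamma>0$, every set $P$ of at most $\gamma n$ ports has at least $2|P|$ unique neighbors, and at least $|P|$ of them lie outside $P$.

We use the following *switch*. Let $w\notin P$ be a unique neighbor of $P$, adjacent to $z\in P$. Let $M$ be a matching of $G$ covering $P\setminus\{z\}$ but not $z$. Delete the edge of $M$ at $w$, if any, and add $zw$. The result covers $P$ and differs from $M$ only in edges at $w$. By induction, every set of at most $\gamma n$ ports is covered by some matching.

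Each matching $M$ of $G$ gives an assignment to $F_n$: apply $M$, read off the atoms, and compute the counters. Clauses 1–3 always hold. By (L2), the clauses 4 for $u$ hold if $M$ covers the ports of $u$.

As a function of $M$, each variable depends only on the $O(1)$ edges at the ports of a single vertex. Hence only $O(n)$ different functions occur. Identify variables that define the same function. This gives a CNF $F'_n$ of bounded width in $O(n)$ variables, and does not increase refutation size. By Fact 2.1(b), it suffices to show that refutations of $F'_n$ have width $\Omega(n)$.

For a clause $\psi$, let $\mu(\psi)$ be the least size of a set $P$ of ports such that every matching covering $P$ satisfies $\psi$. Put $\mu(\psi)=\infty$ if there is no such set. Initial clauses have $\mu=O(1)$, the empty clause has $\mu>\gamma n$, and $\mu$ is subadditive under resolution. So every refutation contains a clause $\psi$ with $\gamma n/2<\mu(\psi)\le\gamma n$. Let $P$ be a smallest set for $\psi$.

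Let $w\notin P$ be a unique neighbor, adjacent to $z\in P$. By minimality, some matching covers $P\setminus\{z\}$ and falsifies $\psi$. It cannot cover $z$, and the switch makes it satisfy $\psi$. Hence some variable of $\psi$ depends on an edge at $w$. There are at least $|P|$ such $w$, and each variable depends on $O(1)$ edges. So $\psi$ has width $\Omega(n)$. This completes the proof of Proposition 3.7. ∎

## 5 Proof of Proposition 3.8: from pseudo-models to templates

Fix a pseudo-model with vertex set $V$.

### 5.1 Extracting a template

**Lemma 5.1.** For tight $\ell$, every vertex has fewer than $T$ $\ell$-neighbors. Moreover, there is a finite set $C$ such that, within $V^*=V\setminus C$:

(a) every type that occurs does so infinitely often;

(b) every label that occurs does so on infinitely many disjoint pairs;

(c) any two types that occur, possibly equal, are joined by a silent label.

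*Proof.* If $u$ had $T$ $\ell$-neighbors, putting them and $u$ into $Z$ would give a fitting vector with $\ell$-entry at least $T$. This is impossible for tight $\ell$.

Put into $C$ all vertices whose type occurs finitely often. For each label, choose a maximal family of disjoint pairs carrying it, and put its vertices into $C$ if it is finite. This gives (a) and (b).

For (c), take disjoint sets of $m>2T|L|$ vertices of the two types. At most $2mT|L|<m^2$ pairs between them have a tight label in either direction. ∎

For $w\in V^*$, let $\deg^*_w(\ell)\in\mathbb N\cup\{\infty\}$ count its $\ell$-neighbors in $V^*$. The *kind* of $w$ consists of its type, its labels to the members of $C$, and the numbers $\min(\deg^*_w(\ell),K)$. There are finitely many kinds. Choose a representative of each kind that occurs, and let $I$ be the set of representatives of infinite kinds.

Let $Z$ consist of $C$, all representatives, and, for each representative $v$ and label $\ell$, a set of $\min(\deg^*_v(\ell),K)$ $\ell$-neighbors of $v$ in $V^*$. Take $w_1,\dots,w_m$ from Definition 3.5. Let $D$ consist of $Z\setminus C$ and a fresh copy of each $w_j$. Copies inherit their kinds and their labels to $Z$.

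For a representative $v$, let $d'_v$ count the labels from $v$ to $D\setminus\{v\}$, and put $d_v=\langle d'_v\rangle$. Give every other member of $D$ the vector of its representative.

Let $w\in V^*$ have representative $v$. If $\deg^*_v(\ell)<K$, all these neighbors lie in $Z$, so $d_v(\ell)=\deg^*_w(\ell)$. Otherwise $T\le d_v(\ell)<K\le\deg^*_w(\ell)$. Consequently,
$$d_v\le\deg^*_w,\quad\text{the two vectors have the same support, and they agree on tight labels.}\tag{2}$$

Definition 3.5 gives the congruence on $|C|+|D|$, condition (T2), and the first half of (T1). For $c\in C$ and $v\in I$, the vertex $c$ has infinitely many $\lambda(c,v)$-neighbors, so this label is free. Condition (T3) follows from Lemma 5.1(a) and (c). Condition (T4) follows from Lemma 5.1(b) and (2). We have obtained a template.

### 5.2 Balance or a paradoxical decomposition

Suppose now that $V$ is linearly ordered and that the ordered structure is not paradoxical.

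**Lemma 5.2.** Let $\emptyset\ne I'\subseteq I$, and let $L'$ be the set of tight labels used by no member of $I\setminus I'$. There is a nonzero $y\in\mathbb N^{I'}$ with
$$\sum_{v\in I'}y_vd_v(\bar\ell)\le\sum_{v\in I'}y_vd_v(\ell)\qquad\text{for all }\ell\in L'.$$

*Proof.* Suppose not. By Farkas' lemma there is $z\in\mathbb N^{L'}$ such that, for every $v\in I'$,
$$a_v:=\sum_{\ell\in L'}z_\ell\, d_v(\bar\ell)\ >\ \sum_{\ell\in L'}z_\ell\, d_v(\ell)=:b_v.$$
Let $U$ be the set of vertices with representative in $I'$. It is infinite and definable.

Consider triples $(w',w,t)$ with $w',w\in V^*$, $\ell=\lambda(w',w)\in L'$ and $t\in[z_\ell]$. We code the indices $t$ by parameters. Let $B$ consist of the triples with $w'\in U$. Let $A$ consist of those in which $w\in U$ and $w'$ is among the first $d_v(\bar\ell)$ $\bar\ell$-neighbors of $w$ in $V^*$, where $v$ represents $w$. Both sets are definable.

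By (2), a vertex with representative $v\in I'$ is the second coordinate of exactly $a_v$ triples of $A$, and the first coordinate of exactly $b_v$ triples of $B$. In particular, $A$ is infinite.

In a triple of $A\setminus B$, the representative of $w'$ uses a label of $L'$ and is not in $I'$. So it is not in $I$, and $w'$ has a finite kind. Labels in $L'$ are tight, and hence $A\setminus B$ is finite. It follows that $B$ is infinite.

Write $X\preceq Y$ if there is a definable injection from $X$ to $Y$, and $mX$ for $m$ disjoint copies of $X$. Let $c=\max_v a_v$. Then $(c+1)b_v\le ca_v$ for all $v\in I'$. Comparing the triples vertex by vertex, using the order, gives $(c+1)B\preceq cA$. Every finite set injects definably into $B$, so
$$(2c+2)B\preceq 2cA\preceq(2c+1)B.$$
Iterating this inequality gives $2X\preceq X$ for $X=(2c+1)B$. The structure is then paradoxical, a contradiction. ∎

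Apply the lemma to $I'=I$, and let $I_1$ be the support of the resulting vector. Apply it to $I\setminus I_1$ to obtain $I_2$, and continue. This gives a partition $I=I_1\uplus\dots\uplus I_H$ and positive integers $y_v$. Put $h_v=H+1-j$ for $v\in I_j$.

Let $\ell$ be a used tight label, and let $j$ be least such that a member of $I_j$ uses it. Then $\ell\in L'$ in rounds $1,\dots,j$. The inequalities of the rounds before $j$ have right side zero, so no member of $I_1,\dots,I_{j-1}$ uses $\bar\ell$. Thus $W_\ell$ has degree $H+1-j$, and $W_{\bar\ell}$ has at most this degree. The inequality of round $j$ compares their coefficients in this degree and gives $\lim W_{\bar\ell}/W_\ell\le1$. The template is balanced, which proves Proposition 3.8. ∎

## 6 Proof of Proposition 3.9: the upper bounds

### 6.1 Ordered solutions

An *ordered solution* has an infinite discrete linear order $J$ of positions, with least element $0$ and greatest element $\nu$. Its vertices are the elements of $V=J\setminus\{0\}$. It has atoms and counter states satisfying clauses 1–4, with $V$ and $\nu$ in place of $[n]$ and $n$. It also has a map $\rho:J\to\mathbb Z_p$ with $\rho(0)=0$, $\rho(j+1)=\rho(j)+1$ and $\rho(\nu)=r$.

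For finite $Z\subseteq V$, the *configuration* $\mathrm{cf}_Z(j)$ consists of $\rho(j)$ and the states at $j$ of all counters of members of $Z$. We require the following induction scheme, for all finite $Z$, all sets $\mathcal G$ of configurations, and all positions $a\le b$:

> If $\mathrm{cf}_Z(a)\in\mathcal G$ and $\mathrm{cf}_Z(b)\notin\mathcal G$, then some $j\in[a,b)$ has $\mathrm{cf}_Z(j)\in\mathcal G$ and $\mathrm{cf}_Z(j+1)\notin\mathcal G$.

Ordered solutions are the models of a first-order theory whose axioms are computable from $(\phi,r)$. Each defines a labelled graph, whose types record the states at $\nu$.

**Lemma 6.1.** The labelled graph of an ordered solution is a pseudo-model.

*Proof.* Let $Z=\{z_1<\dots<z_t\}$. Each vertex $w$ acts on configurations. It adds one to the residue, and it advances counter $i$ of $u\in Z\setminus\{w\}$ if $\beta_i(u,w)$ holds. This action takes $\mathrm{cf}_Z(w-1)$ to $\mathrm{cf}_Z(w)$.

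Let $[a,b]$ be one of the intervals $[0,z_1-1],[z_1,z_2-1],\dots,[z_t,\nu]$. Let $\mathcal G$ be the set of configurations reachable from $\mathrm{cf}_Z(a)$ by finitely many actions of vertices outside $Z$. No vertex in $(a,b]$ belongs to $Z$, so the induction scheme gives $\mathrm{cf}_Z(b)\in\mathcal G$.

Concatenate the sequences obtained for these intervals, inserting the members of $Z$ between them. The resulting finite sequence takes $\mathrm{cf}_Z(0)$ to $\mathrm{cf}_Z(\nu)$. Its members outside $Z$ are the required $w_1,\dots,w_m$. ∎

### 6.2 The case of resolution

Let $P_1$ say that the theory of ordered solutions is inconsistent. This is recursively enumerable. If it fails, Lemma 6.1 gives a pseudo-model. It remains to construct an ordered solution when (I) fails. We use forcing in the style of [PW].

For every $w$ there are arbitrarily large $n\equiv r$ such that $F_n$ has no refutation of width $w$. In a countable proper elementary extension of $(\mathbb N,+,\cdot)$, choose such a pair $w,\nu$ with both numbers nonstandard. Fact 2.1(a) gives a coded family $\mathcal H$ of partial assignments to $F_\nu$. Let $J=[0,\nu]$ and $\rho(j)=j\bmod p$.

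We build an increasing sequence of members of $\mathcal H$, each of standard finite size. There are countably many tasks: to assign each variable, and to satisfy each instance $(Z,\mathcal G,a,b)$ of the induction scheme. The extension property handles tasks of the first sort.

For the second sort, extend the current assignment to the counters of $Z$ at $a$ and $b$, and call the result $\eta$. Nothing more is needed unless $\eta$ gives $\mathrm{cf}_Z(a)\in\mathcal G$ and $\mathrm{cf}_Z(b)\notin\mathcal G$. In that case call $j$ *good* if $\eta$ can be extended within $\mathcal H$, by just the counter variables of $Z$ at $j$, so that $\mathrm{cf}_Z(j)\in\mathcal G$.

Goodness is definable in the model of arithmetic. The position $a$ is good and $b$ is not, so some $j\in[a,b)$ is good while $j+1$ is not. Take an extension witnessing that $j$ is good, and extend it to the counters of $Z$ at $j+1$. Since $\mathcal H$ is closed under restriction, we get $\mathrm{cf}_Z(j+1)\notin\mathcal G$. This completes the task.

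The union of the sequence is a total assignment. Each clause has bounded width and is never falsified, so it is satisfied. We have constructed an ordered solution, which proves (a).

### 6.3 The case of bounded-depth Frege

Let $\bar R$ contain relation symbols for the atoms and the counters. Let $\theta(n)$ be the bounded formula saying that some clause of $F_n$ is false. Let $P_2$ say that, for some $n_0\in\mathbb N$,
$$\mathsf T_2(\bar R)\vdash\forall n\,\big(n\ge n_0\wedge n\equiv r\ (\mathrm{mod}\ p)\to\theta(n)\big).$$
This is recursively enumerable, and it implies the required upper bound by Fact 2.3(b).

If $P_2$ fails, compactness gives a model of $\mathsf T_2(\bar R)$ in which $F_\nu$ is satisfied for a nonstandard $\nu\equiv r$. By bounded induction, $[0,\nu]$ is an ordered solution. Lemma 6.1 gives a linearly ordered pseudo-model, all of whose definable relations have bounded definitions.

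Suppose it is paradoxical, with injections $f_0,f_1:X\to X$. Code the tuples of $X$ by numbers in some $[a]$, and fix $x_0\in X$. Let $m$ be one more than the binary length of $a$. Consider the map
$$(b_1,\dots,b_m)\in\{0,1\}^m\ \longmapsto\ f_{b_m}(\cdots f_{b_1}(x_0)\cdots).$$
The sequence of intermediate values has $O(\log^2a)$ bits, so its code is bounded by a term in $a$. The map therefore has a bounded definition. Induction on the number of steps shows that it is total. It also shows that it is injective, since $f_0$ and $f_1$ are injective with disjoint images. As $2^m\ge2a$, this contradicts Fact 2.3(a). This proves (b). ∎

## 7 Proof of Theorem 3.4: Frege refutations for the gaps of a spectrum

By [BKT], the spectrum of $\phi$ is ultimately periodic. Let $q$ be a period of it that is divisible by $p$. Up to finitely many exceptions, the missing sizes lie in residue classes modulo $q$ that contain only finitely many sizes of models. Fix such a class $r$.

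By Fact 2.3(c), it suffices to show that for some $n_0$, the theory $\mathsf{VTC}^0$ proves $F_n$ unsatisfiable for all $n\ge n_0$ with $n\equiv r\pmod q$. Suppose not. Then some model $\mathcal M$ of $\mathsf{VTC}^0$ contains an assignment satisfying $F_\nu$ for a nonstandard $\nu\equiv r\pmod q$. We derive a contradiction by constructing arbitrarily large finite models of $\phi$ in this class.

**Counting in $\mathcal M$.** The interval $[0,\nu]$ is an ordered solution. Let $C$ and $V^*$ be given by Lemmas 6.1 and 5.1. We now regard degrees as numbers of $\mathcal M$. Induction along the counters shows that every degree vector fits its type.

The *profile* $\sigma$ of $v\in V^*$ consists of its type, its labels to the members of $C$, and $d_\sigma=\langle\deg^*_v\rangle$. Only finitely many profiles occur. If $e_\sigma$ counts the labels to $C$, then $e_\sigma+d_\sigma$ fits the type of $\sigma$.

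Let $x_\sigma\in\mathcal M$ be the number of vertices with profile $\sigma$, and call $\sigma$ *large* if $x_\sigma$ is nonstandard. Let $N_\pi$ be the sum of the $x_\sigma$ of type $\pi$. The number of ordered pairs in $V^*$ labelled $\ell$ has the form
$$E_\ell=\sum_\sigma x_\sigma d_\sigma(\ell)+pz_\ell,\qquad z_\ell\ge0.$$
The numbers $x_\sigma$ and $z_\ell$ satisfy the following conditions.

1. $|C|+\sum_\sigma x_\sigma\equiv r\pmod q$. The degree vector of each $c\in C$, which is an affine function of the $x_\sigma$, fits $\tau(c)$.
2. The sum of $d_\sigma(\ell)$ over labels with target $\pi$ is congruent modulo $p$ to $N_\pi-1$ if $\sigma$ has type $\pi$, and to $N_\pi$ otherwise.
3. $z_\ell=0$ unless $\ell$ is free and occurs in $V^*$.
4. $E_\ell=E_{\bar\ell}$, and $E_\ell$ is even if $\ell=\bar\ell$.
5. $\sum_{\ell:\pi\to\pi}E_\ell\equiv N_\pi(N_\pi-1)\pmod{2p}$.

Conditions 4 and 5 are double counting identities, proved in $\mathcal M$ by induction on initial segments of the vertices.

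All five conditions are expressible in Presburger arithmetic, since the right side of the last depends only on $N_\pi$ modulo $2p$. By completeness of that theory, they have solutions in $\mathbb N$ in which all large profiles simultaneously have arbitrarily high multiplicity. The solution set is a finite union of linear sets [GS], and one of these sets contains such solutions. Adding up its periods gives a sequence of solutions $\mathbf a+m\mathbf b$, $m\in\mathbb N$, with $\mathbf b$ positive at every large profile.

Along this sequence, $z_\ell=O(m)$. By Lemma 5.1, $N_\pi=\Theta(m)$ and $E_\ell=\Theta(m)$ for all types and labels occurring in $V^*$.

**Constructing a model.** Fix a large $m$. Take $C$ and $x_\sigma$ vertices of each profile $\sigma$, with the prescribed labels on pairs meeting $C$. Give each such vertex $d_\sigma(\ell)$ half-edges labelled $\ell$. Distribute $z_\ell$ further bundles of $p$ such half-edges evenly among the new vertices of the source type of $\ell$. Every vertex has $O(1)$ half-edges. By condition 4, we can pair the half-edges labelled $\ell$ with those labelled $\bar\ell$, obtaining a multigraph.

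We remove loops and parallel edges by the edge swapping of [KT, BKT]. Let $(u,v)$ be a loop or one of several parallel edges, with label $\ell$. There are $\Omega(m)$ edges labelled $\ell$, and degrees are bounded. So some such edge $(u',v')$ has neither endpoint equal or adjacent to $u$ or $v$. Replace the two edges by $(u,v')$ and $(u',v)$. This preserves all labelled degrees and increases the number of adjacent pairs of distinct vertices. The process therefore ends with a simple graph.

Give the remaining pairs silent labels $\delta(\pi,\pi')$, chosen as in Lemma 4.1. For an oriented type $\pi$, the remaining pairs of that type form a graph whose complement has bounded degree, so it is highly edge-connected. By condition 5, its number of edges is divisible by $p$. Use Fact 2.4 to orient it with all out-degrees divisible by $p$, and put $\delta_\pi$ along the arcs.

By condition 2, the degree vector of a vertex of profile $\sigma$ is now $e_\sigma+d_\sigma$ plus multiples of $p$ on free labels. So it fits. By condition 1, the vectors of the vertices in $C$ fit too, and the number of vertices is $r$ modulo $q$. We have obtained arbitrarily large models in the class $r$, a contradiction. ∎

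## 8 Related work

The biregular graph method was introduced for $\mathrm C^2$ by Kopczyński and Tan [KT] and extended to periodic counting in [BKT]. Recording final counter states in types serves the same purpose as the simple matrices of [BKT]. Silent labels adapt the silent 2-types of Pratt-Hartmann [PH]. The model construction in Section 7 is a variant of the constructions in this line of work. Later papers give smaller representations of spectra [BLT] and decidability with Presburger quantifiers [BLPT]. They concern the existence of models, and not the length of refutations.

The closest earlier results are the gap theorems of Riis [Ri1] and of Dantchev and Riis [DR]. The latter gives a lower bound of $2^{n^\varepsilon}$ for general resolution, for principles that have infinite models and are relativized to a unary predicate. Theorem 3.3 needs no relativization and has a tight exponent, but is confined to two variables. There are also degree gaps for algebraic systems [Ri2] and rank gaps for the Lovász–Schrijver and Sherali–Adams systems [DM].

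Krajíček [Kr2] relates lower bounds to the combinatorial principles that hold for the definable relations of an infinite structure. The second criterion of Theorem 3.3 is in this spirit. Lemma 5.2 is an analogue of Tarski's alternative between invariant measures and paradoxical decompositions. The iteration in Section 6.3 is the amplification argument of [PWW].

Atserias and Ochremiak [AO] proved a gap theorem covering resolution and bounded-depth Frege for constraint satisfaction problems. There the constraint language is fixed and hard instances may be chosen. Here a sentence supplies just one formula of each size.

Individual instances of our bounds, in related encodings, are well known. They include the lower bounds for perfect matching [IOSS] and for Tseitin formulas [Be], and Buss's Frege proofs of the pigeonhole principle [Bu]. As in [Be], our bounded-depth lower bound is a reduction from the pigeonhole principle. The contribution is to show that such a reduction exists whenever quasi-polynomial refutations do not.

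## 9 Conclusion

We have classified the sequential-counter translations of $\mathrm{FO}^2_{\mathrm{Pres}}$ sentences in normal form by their complexity in resolution and bounded-depth Frege. Two finite objects, templates and balanced templates, determine the case.

Several questions remain. Our decision procedure runs complementary enumerations and gives no complexity bound. We do not know whether the quasi-polynomial bound in case (II) can be made polynomial, a question that includes versions of the weak pigeonhole principle. It would also be interesting to divide case (III) according to which pigeonhole and modular counting axioms suffice for short bounded-depth refutations.
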